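# Randomized checkpoints for computing negative curvature directions in one pass of SYMMBK

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the computation of a negative curvature direction during the $m$ inner iterations of SYMMBK in a Newton–Krylov method. We work in exact arithmetic, with fixed storage and no additional Hessian–vector products. Suppose that the smallest Ritz value $\lambda$ is negative, and let $\kappa$ be the condition number of the matrix of conjugate directions. Fasano, Piermarini and Roma showed that one additional vector yields a direction whose curvature is at least the fraction $1/(m\kappa^2)$ of $\lambda$.

We give a randomized rule that uses six additional vectors and no spectral information. It always attains the fraction $1/\kappa^2$, and in expectation it attains $1/(32\min\{m,\,3+14\ln\kappa\})$. A deterministic rule with $4r+3$ additional vectors attains $\kappa^{-2/r}/8$. Among one-pass rules that store linear combinations of Lanczos vectors, the bound in expectation is optimal up to a constant factor, and the deterministic exponent has the optimal order in $r$. For such rules with fixed storage, the polynomial dependence on $\kappa$ can therefore be removed, but only by randomization.

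**Keywords:** Large scale unconstrained optimization, Newton–Krylov methods, Negative curvature directions, Lanczos process, Randomized algorithms

## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
where $f$ is twice continuously differentiable and $n$ is large. At the outer iterate $x_k$, a Newton–Krylov method applies some inner iterations of a Krylov solver to $\nabla^2f(x_k)d=-\nabla f(x_k)$. For nonconvex $f$, the curvilinear methods of McCormick [14] and Moré and Sorensen [16] also use a bounded, non-ascent direction $s_k$ of negative curvature. Their convergence to second order critical points rests on the property
$$s_k^T\nabla^2f(x_k)s_k\to0\quad\Longrightarrow\quad\min\{0,\lambda_{\min}[\nabla^2f(x_k)]\}\to0.\tag{1.2}$$

After $m$ inner iterations, the best curvature in the Krylov subspace is the smallest Ritz value $\lambda$. It equals $\lambda_{\min}[\nabla^2f(x_k)]$ when $m=n$. If $\lambda<0$, we measure a unit direction $s$ by
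$$\rho(s)=\frac{s^T\nabla^2f(x_k)s}{\lambda}.$$

One obtains $\rho=1$ by keeping the Lanczos vectors, as in [13], or by generating them a second time, as in [12]. Fasano and Roma [10] avoid both costs by accumulating $s$ from conjugate directions. Fasano, Piermarini and Roma [8, 9] do this with one additional vector within SYMMBK [4, 5], in the version of [2]. With the most favourable coefficients, Proposition 6.6 of [8] gives
$$\rho(s)\ge\frac1{m\kappa^2},\tag{1.3}$$
where $\kappa$ is the condition number of the matrix of conjugate directions. For $m=n$, Proposition 6.1 of [8] replaces the factor $m$ by the number of negative eigenvalues. To deduce (1.2) from these estimates, one needs a bound on $\kappa$.

Other approaches give guarantees of a different kind. Royer, O'Neill and Wright [18] run the Conjugate Gradient method on a shifted Hessian. This certifies curvature of the size of the shift, so a guaranteed fraction of $\lambda$ calls for prior information on $\lambda$. The eigCG method [19] extracts Ritz vectors from a fixed window, but we know of no published worst-case bound on $\rho$ for it. Casulli, Kressner and Shao [3] compress the Lanczos basis with high accuracy, keeping a number of vectors that grows logarithmically with an inverse spectral gap.

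Here the storage is fixed in advance, no spectral information is supplied, and no product with the Hessian is added. We obtain the following results.

- A randomized rule with six additional vectors always satisfies $\rho(s)\ge\kappa^{-2}$, and
$$\mathbb E[\rho(s)]\ge\frac1{32\min\{m,\ 3+14\ln\kappa\}}.\tag{1.4}$$
Hence (1.2) holds almost surely, with the Ritz value in place of the eigenvalue, without any assumption on $\kappa$.
- A deterministic rule with $4r+3$ additional vectors satisfies $\rho(s)\ge\kappa^{-2/r}/8$.
- Among one-pass rules storing a fixed number of linear combinations of Lanczos vectors, (1.4) is optimal up to a constant factor. No deterministic rule storing $p$ such vectors can guarantee more than $14\kappa^{-2/(p+3)}$.

Several of our tools are classical. The change of variables in Section 3 is the ground state representation of a Jacobi matrix (see [11]), applied here to a solution that changes sign. Lemma 3.1 is a variant of the weighted Hardy inequality [15, 17]. The lists in Sections 4 and 6 are pruned like the exponential and smooth histograms of [1, 6]. The random selection is reservoir sampling [20], and the randomized lower bound uses Yao's averaging argument [21].

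Section 2 fixes the setting. Section 3 shows that a good direction survives an imprecise choice of the indices that define it. Section 4 selects these indices while SYMMBK runs, and Section 5 proves (1.4). Section 6 contains the deterministic rule and Section 7 the lower bounds. The analysis assumes exact arithmetic, and we report no numerical experiments.

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the coordinate vectors, $\kappa(A)$ for the ratio of the extreme singular values of $A$, and $(z)_+=\max\{z,0\}$. For indices, $[a,b]$ denotes $\{a,\dots,b\}$.

## 2 Preliminaries

Fix an outer iteration and put $H=\nabla^2f(x_k)$ and $g=\nabla f(x_k)\ne0$. Starting from $q_1=-g/\|g\|$, the Lanczos process generates the orthonormal columns of $Q=(q_1\cdots q_m)$. We choose their signs so that
$$Hq_i=-\beta_{i-1}q_{i-1}+\alpha_iq_i-\beta_iq_{i+1},\qquad\beta_0=0,\quad\beta_1,\dots,\beta_{m-1}>0.$$
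Let $T=Q^THQ$, let $T_i$ be its leading $i\times i$ submatrix, and let $\lambda=\lambda_{\min}[T]$. We assume $\lambda<0$, and set $s=0$ otherwise. The number $m$ may come from any truncation criterion that does not depend on the random choices made below.

SYMMBK computes $T=SBS^T$. Here $B$ is block diagonal with blocks of order one or two, and $S$ is lower triangular with identity diagonal blocks. Write $B=XDX^T$, with $X$ orthogonal and block diagonal and $D$ diagonal. The conjugate directions of [8] are the columns of
$$G=QS^{-T}X,\qquad G^THG=D,$$
and we set $\kappa=\kappa(G)=\kappa(S)$. Our results hold for every pivoting rule. The first one is the argument of Moré and Sorensen [16], which also underlies (1.3).

**Lemma 2.1.** *Some column $z$ of $G$ satisfies $\rho(z/\|z\|)\ge\kappa^{-2}$.*

*Proof.* Let $\sigma_{\min},\sigma_{\max}$ be the extreme singular values of $G$, and let $\mu<0$ be the least diagonal entry of $D$. Writing a unit Ritz vector for $\lambda$ as $G\zeta$ gives $\lambda=\zeta^TD\zeta\ge\mu/\sigma_{\min}^2$. The column associated with $\mu$ has Rayleigh quotient at most $\mu/\sigma_{\max}^2\le\lambda/\kappa^2$. □

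Our rules are driven by the scalars
$$\psi_i=\frac{\det T_{i-1}}{\beta_1\cdots\beta_{i-1}},\qquad w_i=\psi_i^2,\qquad c_i=\frac{\det T_{i-1}\det T_i}{(\beta_1\cdots\beta_{i-1})^2},\qquad1\le i\le m,$$
where $\det T_0=1$ and $w_0=c_0=0$. They are available at iteration $i$. The recurrence $\det T_i=\alpha_i\det T_{i-1}-\beta_{i-1}^2\det T_{i-2}$ gives
$$(T\psi)_i=0\ \text{ and }\ c_i=\beta_i\psi_i\psi_{i+1}\quad(i<m),\qquad c_{i-1}+c_i=\alpha_iw_i\quad(i\le m).\tag{2.1}$$
It also shows that two consecutive determinants cannot both vanish. We may therefore define
$$w[a,b]=\sum_{i=a}^bw_i,\qquad\Gamma=\max_{1\le i\le m}\frac{w[1,i]}{w_{i-1}+w_i}\ge1,$$
with empty sums equal to zero.

**Lemma 2.2.** *We have $\Gamma\le\kappa^2$. If $H$ is nonsingular, then also $\Gamma\le1+\kappa(H)^2$.*

*Proof.* Let $y=S^{-T}e_i$, so that $y_i=1$, $y_l=0$ for $l>i$, and $Ty=SBe_i$. If $i$ is the first index of a block, the first $i-1$ entries of $Ty$ vanish. By (2.1), $y_l=y_1\psi_l$ for $l\le i$, and in particular $\psi_i\ne0$. If $i$ is the second index of a block, the same relation holds for $l\le i-1$, and $y_{i-1}=0$ forces $y_1=0$. Thus
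$$S^{-T}e_i=\begin{cases}(\psi_1,\dots,\psi_i,0,\dots,0)^T/\psi_i&\text{if $i$ is the first index of a block},\\ e_i&\text{otherwise.}\end{cases}\tag{2.2}$$
Since $\det S=1$, we have $\|S^{-T}\|\le\kappa$. So $w[1,i]\le\kappa^2w_i$ in the first case, and $w[1,i]\le\kappa^2w_{i-1}+w_i$ in the second.

For $2\le i\le m$, the vector $z=\sum_{l<i}\psi_lq_l$ satisfies $Hz=\beta_{i-1}(\psi_iq_{i-1}-\psi_{i-1}q_i)$. As $\beta_{i-1}\le\|H\|$, we obtain $w[1,i-1]\le\kappa(H)^2(w_{i-1}+w_i)$. This proves the second claim. □

We call $j\in[1,m]$ a *breakpoint* if $\psi_j\ne0$ and $c_j\le0$. Equivalently, the scalar pivot $\det T_j/\det T_{j-1}$ is defined and nonpositive. Cutting $[1,m]$ after every breakpoint divides it into *segments*. For a breakpoint $j$, let $j^-$ be the preceding breakpoint, or $0$ if there is none. Let $j^+$ be the following one, or $m$ if there is none.

## 3 Locating negative curvature in the matrix $T$

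A *chain* consists of points $0=\xi_0<\dots<\xi_L$ with positive weights $\omega_0,\dots,\omega_L$. We allow $\omega_L=\infty$. In that case vectors on the chain must vanish at the last point, and that point is omitted from weighted sums. Put $\Delta_l=\xi_l-\xi_{l-1}$.

**Lemma 3.1.** *Given a chain and $\tau>0$, there is $R\ge0$ such that $v_l=(R-\xi_l)_+$ is a vector on the chain and*
$$\sum_{l=1}^L\frac{(v_{l-1}-v_l)^2}{\Delta_l}\le R.\tag{3.1}$$
*Moreover, with $J=\sum_l\omega_lv_l^2$, every vector $u$ on the chain satisfies*
$$2u_0\le R-\tau J+A(u),\qquad A(u)=\sum_{l=1}^L\frac{(u_{l-1}-u_l)_+^2}{\Delta_l}+4\tau\sum_l\omega_lu_l^2.\tag{3.2}$$
*If $\omega_0<\infty$, then $R>0$.*

*Proof.* Put $\pi_l=2\tau\omega_lv_l$ for the finite weights. Increase $R$ from zero until these numbers sum to one. If $\omega_L=\infty$, stop at $R=\xi_L$ should this happen first, and put $\pi_L=1-\sum_{l<L}\pi_l$. The last claim is then clear. Since $0\le v_{l-1}-v_l\le\Delta_l$, the sum in (3.1) is at most $v_0-v_L\le R$.

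The vector $\pi$ is a probability vector, and $\xi_l=R-v_l$ whenever $\pi_l>0$. With $I_l=\pi_l+\dots+\pi_L\in[0,1]$, summation by parts gives
$$\sum_{l\ge1}I_l\Delta_l=\sum_l\pi_l\xi_l=R-2\tau J,\qquad u_0=\sum_{l\ge1}I_l(u_{l-1}-u_l)+\sum_l\pi_lu_l.$$
Now (3.2) follows by adding the inequalities
$$2I_l(u_{l-1}-u_l)\le I_l\Delta_l+\frac{(u_{l-1}-u_l)_+^2}{\Delta_l},\qquad2\pi_lu_l\le\tau\omega_lv_l^2+4\tau\omega_lu_l^2.\qquad\square$$

The next lemma constructs a direction from two adjacent segments. Its ideal starting index $a$ is known only in hindsight. We therefore need the construction to work for arbitrary indices $h\le a\le t$, with an explicit loss.

**Lemma 3.2.** *There are a breakpoint $j$ and indices $j^-<a\le j\le b\le j^+$ with the following property. Whenever $j^-<h\le a\le t\le j$, some unit vector $y\in\mathbb R^m$ satisfies*

*(a) $y_l=0$ for $l\notin[h,b]$;*

*(b) $(Ty)_l=0$ for $l\in[h,b]\setminus\{j^-+1,\,t,\,j,\,j+1,\,b\}$;*

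*(c) $y^TTy\le\dfrac{w[t,j]}{8\,w[h,j]}\,\lambda$.*

*Proof.* Assume first that $c_1,\dots,c_m\ne0$. Write $y_i=\psi_iu_i$ and $u_0=u_{m+1}=0$. By (2.1),
$$\|y\|^2=\sum_{i=1}^mw_iu_i^2,\qquad y^TTy=\sum_{i=1}^mc_i(u_i-u_{i+1})^2,\tag{3.3}$$
$$\psi_i(Ty)_i=c_{i-1}(u_i-u_{i-1})+c_i(u_i-u_{i+1}).\tag{3.4}$$
The breakpoints are the indices with $c_j<0$.

*Choice of $j$.* Attach two chains to each breakpoint $j$. The left chain is $j,j-1,\dots,j^-+1$. The right chain is $j+1,\dots,j^+$, followed by the index $m+1$ with infinite weight if $j$ is the last breakpoint. Index $i\le m$ has weight $w_i$, and neighbours $i,i+1$ in a chain are at distance $1/c_i>0$. Apply Lemma 3.1 to both chains with $\tau=|\lambda|/8$. Let $R_j$ and $J_j$ be the sums of the two values of $R$ and of $J$.

Let $u$ correspond to a unit eigenvector of $T$ for $\lambda$. Put $\delta_j=|u_j|+|u_{j+1}|$, and let $A_j$ be the sum of $A(|u|)$ over the two chains of $j$. Each index belongs to at most two chains. Each pair $i,i+1$ belongs to at most one left chain and one right chain, and these traverse it in opposite directions. Hence
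$$\sum_jA_j\le\sum_{c_i>0}c_i(u_i-u_{i+1})^2+8\tau.\tag{3.5}$$
Applying (3.2) to $\theta|u|$ gives
$$2\theta\delta_j\le R_j-\tau J_j+\theta^2A_j\qquad\text{for all }\theta>0.$$

Suppose that $|c_j|(R_j-\tau J_j)<1$ at every breakpoint. If $\delta_j>0$, the choice $\theta=1/(|c_j|\delta_j)$ yields $|c_j|\delta_j^2<A_j$. At least one $\delta_j$ is positive, because $\lambda<0$. Thus (3.3) and (3.5) give
$$\lambda\ge\sum_{c_i>0}c_i(u_i-u_{i+1})^2-\sum_j|c_j|\delta_j^2>-8\tau=\lambda,$$
a contradiction. We fix a breakpoint with $|c_j|(R_j-\tau J_j)\ge1$.

*Choice of $a$ and $b$.* Let $v$ be the vector of Lemma 3.1 on the left chain of $j$, the negative of the corresponding vector on the right chain, and zero elsewhere. Its support is an interval $[a,b]$ with $j^-<a\le j\le b\le j^+$. Also $v_j-v_{j+1}=R_j$ and $\sum_iw_iv_i^2=J_j>0$. Define
$$\mathcal E(v)=c_j(v_j-v_{j+1})^2+\sum_{c_i>0}c_i(v_i-v_{i+1})^2.$$
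This form majorizes the one in (3.3), since only nonpositive terms are omitted. By (3.1),
$$\mathcal E(v)\le R_j-\frac{R_j^2}{R_j-\tau J_j}\le-\tau J_j.$$

*Adaptation to $h$ and $t$.* We change $v$ on $[h,t-1]$ only, and call the result $\tilde v$. If $h=j^-+1$, put $\tilde v_l=v_t$ there. Otherwise put
$$\tilde v_l=v_t\,\frac{\sum_{i=h-1}^{l-1}1/c_i}{\sum_{i=h-1}^{t-1}1/c_i},\qquad h\le l<t.$$
In the first case the affected terms of $\mathcal E$ become zero. In the second, $\tilde v$ minimizes $\sum_{i=h-1}^{t-1}c_i(\tilde v_i-\tilde v_{i+1})^2$ subject to the end values $v_{h-1}=0$ and $v_t$. In both cases $\mathcal E(\tilde v)\le-\tau J_j$.

We have $0\le\tilde v_l\le v_t$ on $[h,t-1]$ and $v_l\ge v_t>0$ on $[t,j]$. Therefore
$$\sum_iw_i\tilde v_i^2\le J_j+v_t^2\,w[h,t-1]\le J_j\,\frac{w[h,j]}{w[t,j]}.$$
Normalizing $(\psi_i\tilde v_i)_i$ gives (a) and (c). At each index $l$ listed in (b), the construction gives $c_{l-1}(\tilde v_l-\tilde v_{l-1})=c_l(\tilde v_{l+1}-\tilde v_l)$. So (b) follows from (3.4).

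*Vanishing determinants.* For small $\varepsilon>0$, all leading minors of $T-\varepsilon I$ are nonzero. We claim that this matrix has the same breakpoints as $T$. Nonzero values of $c_i$ keep their signs. If $\det T_i=0$, then $i$ is a breakpoint of $T$ and $i+1$ is not. The $i$-th pivot of $T-\varepsilon I$ is
$$d_i(\varepsilon)=\alpha_i-\varepsilon-\beta_{i-1}^2e_{i-1}^T(T_{i-1}-\varepsilon I)^{-1}e_{i-1},$$
with the last term absent for $i=1$. It vanishes at zero and has derivative at most $-1$, so it is negative for small $\varepsilon>0$. If $i<m$, the next pivot $\alpha_{i+1}-\varepsilon-\beta_i^2/d_i(\varepsilon)$ tends to $+\infty$. This proves the claim.

Choose a sequence $\varepsilon\downarrow0$ along which $(j,a,b)$ is constant. Given $h$ and $t$, take a convergent subsequence of the corresponding unit vectors. Properties (a)–(c) pass to the limit, since $w[h,j]\ge w_j>0$. □

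## 4 Exploiting checkpoints to compute the direction $s$

Let $\Sigma\subseteq[1,i]$ be a set of *checkpoints* containing $i$. Define $U(\Sigma)$ as the space of all $y\in\mathbb R^m$ such that
$$y_l=0\ \text{ for }l\notin[\min\Sigma,i],\qquad(Ty)_l=0\ \text{ for }l\in[\min\Sigma,i]\setminus\Sigma.$$
This space depends only on $T_i$. We call $\Sigma_1,\dots,\Sigma_m$ *admissible* if $\Sigma_1=\{1\}$ and, for every $i<m$,

- $i+1\in\Sigma_{i+1}\subseteq\Sigma_i\cup\{i+1\}$;
- either $\min\Sigma_{i+1}=\min\Sigma_i$, or $\min\Sigma_{i+1}-1\in\Sigma_i$.

**Lemma 4.1.** *For an admissible sequence, $\dim U(\Sigma_i)=|\Sigma_i|$ and $U(\Sigma_{i+1})\subseteq U(\Sigma_i)+\operatorname{span}\{e_{i+1}\}$.*

*Proof.* Each imposed equation $(Ty)_l=0$ has $l<i$ and determines $y_{l+1}$ from the preceding entries. This gives the dimension.

Let $y\in U(\Sigma_{i+1})$ and $y'=y-y_{i+1}e_{i+1}$. Then $y'$ is supported in $[\min\Sigma_i,i]$. Let $l$ lie in this interval but not in $\Sigma_i$. Since $l<i$, we have $(Ty')_l=(Ty)_l$. If $l\ge\min\Sigma_{i+1}$, this entry vanishes because $l\notin\Sigma_{i+1}$. Otherwise admissibility gives $l\le\min\Sigma_{i+1}-2$, and the entry vanishes because of the support of $y$. □

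A basis of $QU(\Sigma_i)$ can thus be updated in place, row by row, from the previous basis and $q_i$. At each iteration we minimize the Rayleigh quotient over this space. We also examine each new column of $G$. One further vector $s$ holds the best normalized candidate found so far, and its final sign is chosen so that $s^Tg\le0$.

If $|\Sigma_i|\le p$ for all $i$, this procedure needs $p+1$ vectors beyond those of SYMMBK and no additional product with $H$. The coordinate matrix $Y$ of the basis need not be stored. Indeed, $U(\Sigma_{i+1})$ is cut out of the larger space by equations $(Ty)_l=0$ at old checkpoints, and possibly by $y_{\min\Sigma_i}=0$. So it suffices to carry $Y^TY$, $Y^TTY$, and the rows of $Y$ and $TY$ at the checkpoints, which amounts to $O(p^2)$ scalars.

### 4.1 Candidates for the starting index

We maintain a deterministic list $\mathcal L_i$ of indices in the current segment. The list involves scalars only.

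If $i$ opens a segment, put $\mathcal L_i=\{i\}$. Otherwise append $i$ to $\mathcal L_{i-1}$. Then, as long as three consecutive elements $l'<l<l''$ satisfy
$$w[l',l''-1]\le\tfrac14w[l',i],\tag{4.1}$$
delete the smallest such $l$. In both cases, give $i$ as its *label* the smallest positive integer not carried by another element of $\mathcal L_i$.

**Lemma 4.2.** *If $a\le i$ lies in the segment of $i$, there is $h\in\mathcal L_i$ with $h\le a$ and $w[h,a-1]\le\frac14w[h,i]$. Moreover, no label exceeds*
$$\Lambda=\min\{m,\ 3+7\ln\Gamma\}.\tag{4.2}$$

*Proof.* The list contains $i$ and the first index of its segment. Any two consecutive elements $l'<l''$ are adjacent integers or satisfy (4.1), because (4.1) persists as $i$ grows. Hence the largest $h\in\mathcal L_i$ with $h\le a$ has the required property.

Let $\mathcal L_i=\{l_0<\dots<l_L\}$ with $L\ge1$, and put $\nu=\lfloor(L-1)/2\rfloor$. No further deletion is possible, so $w[l,i]$ shrinks by a factor of at least $4/3$ whenever $l$ advances two places in the list. Since $l_{2\nu}\le i-1$,
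$$w_{i-1}+w_i\le w[l_{2\nu},i]\le(3/4)^\nu w[1,i].$$
Thus $|\mathcal L_i|\le2\nu+3\le3+2\ln\Gamma/\ln(4/3)\le3+7\ln\Gamma$. The label of $i$ is at most $|\mathcal L_i|$, which is also at most $m$. □

### 4.2 The randomized rule

A fair coin, tossed before the first iteration, declares either the odd or the even segments *active*. We also keep a *selected label*. When a label $\ell$ is issued for the first time, it becomes the selected label with probability $1/\ell$. All these choices are independent.

At iteration $i$, after updating the list and the selected label, we choose $\Sigma_i$ as follows.

1. *In an active segment*, set $h=i$ if $i$ opens the segment or carries the selected label, and leave $h$ unchanged otherwise. Put $\nu=\lfloor\log_2w[h,i]\rfloor$. Let $t$ and $t'$ be the first indices with $w[h,t]\ge2^{\nu-1}$ and $w[h,t']\ge2^\nu$. (If $w[h,i]=0$, put $t=t'=h$.) Set
$$\Sigma_i=\{h,t,t',i\}.$$
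2. *In an inactive segment following the breakpoint $j$*, keep the values of $h$ and $t$ from iteration $j$, and set
$$\Sigma_i=\{h,t,j,j+1,i\}.$$
3. *In the first segment, if it is inactive*, set $\Sigma_i=\{i\}$.

While $h$ is unchanged, the new values of $t,t'$ are among their old values and $i$. Furthermore, $\min\Sigma_i$ changes only when $\Sigma_i=\{i\}$. The sequence is therefore admissible, and $|\Sigma_i|\le5$. The rule needs no advance knowledge of $m$, $\Gamma$ or $\lambda$.

## 5 Theoretical results for the randomized rule

**Proposition 5.1.** *Suppose that $m\le n$ iterations of SYMMBK are performed and that $\lambda<0$. Run $r\ge1$ independent copies of the rule of Section 4.2 in the same pass, sharing the vector $s$. This requires $5r+1$ additional vectors and no additional product with $H$. The resulting unit vector always satisfies $s^Tg\le0$ and $s^THs\le\lambda/\kappa^2$. Moreover, with $\Lambda$ as in (4.2),*
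$$\mathbb P\left(s^THs\le\frac\lambda{16}\right)\ge1-\left(1-\frac1{2\Lambda}\right)^r.\tag{5.1}$$
*In particular, with six additional vectors,*
$$\mathbb E[s^THs]\le\frac\lambda{32\Lambda}\le\frac{\lambda}{32\min\{m,\ 3+14\ln\kappa\}}.\tag{5.2}$$

*Proof.* The costs follow from Section 4. The bound $\lambda/\kappa^2$ follows from Lemma 2.1, since the columns of $G$ are candidates. By independence, it suffices to prove (5.1) for $r=1$.

Take $j,a,b$ from Lemma 3.2. By Lemma 4.2 there is $h^*\in\mathcal L_j$ with $h^*\le a$ and $w[h^*,a-1]\le\frac14w[h^*,j]$. Let $\ell$ be its label, and let $\bar\ell\le\Lambda$ be the largest label issued during the pass. None of these quantities is random.

Labels are first issued in increasing order. So the probability that $\ell$ is selected when first issued, and never replaced, is
$$\frac1\ell\prod_{\ell'=\ell+1}^{\bar\ell}\left(1-\frac1{\ell'}\right)=\frac1{\bar\ell}.$$
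With probability at least $1/(2\Lambda)$, this happens and the segment ending at $j$ is active. We argue on this event.

At iteration $h^*$ the rule sets $h=h^*$. The index $h^*$ stays in the list through iteration $j$, so no index in $[h^*+1,j]$ receives its label. Hence $h=h^*$ at iteration $j$. The values of $\nu$ and $t$ at that iteration satisfy
$$w[h,t]\ge2^{\nu-1}>\tfrac14w[h,j]\ge w[h,a-1],\qquad w[h,t-1]<2^{\nu-1}\le\tfrac12w[h,j].$$
The first relation gives $t\ge a$, and the second gives $w[t,j]\ge\frac12w[h,j]$.

Lemma 3.2 now provides a unit vector $y$ with $y^TTy\le\lambda/16$. We have $\min\Sigma_b=h$, and every exceptional index in part (b) of that lemma which lies in $[h,b]$ belongs to $\Sigma_b$. Thus $y\in U(\Sigma_b)$, and the candidate computed at iteration $b$ is at least as good as $Qy$. This proves (5.1).

Since $s^THs<0$ for every outcome, (5.2) follows from (5.1) and Lemma 2.2. □

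**Corollary 5.2.** *Apply the rule at every outer iteration, with fresh random choices. Assume that $H_k=\nabla^2f(x_k)$, the starting vector and the number $m_k$ of inner iterations are determined by the preceding history. Let $\lambda_k$ be the smallest Ritz value. Then, almost surely,*
$$s_k^TH_ks_k\to0\quad\Longrightarrow\quad\min\{0,\lambda_k\}\to0.$$
*If $m_k=n$ for all large $k$, this is (1.2).*

*Proof.* We use the conditional Borel–Cantelli lemma [7]: if $E_k\in\mathcal F_k$ for a filtration $(\mathcal F_k)$, then almost surely $E_k$ occurs infinitely often whenever $\sum_k\mathbb P(E_k\mid\mathcal F_{k-1})=\infty$.

Fix a rational $\varepsilon>0$ and let $E_k=\{s_k^TH_ks_k\le-\varepsilon/16\}$. By (5.1), its conditional probability is at least $1/(2n)$ when $\lambda_k\le-\varepsilon$. So, almost surely, if $\lambda_k\le-\varepsilon$ infinitely often, then $E_k$ occurs infinitely often. Intersecting over $\varepsilon$ proves the claim. □

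**Observation 5.3.** The bound $\lambda/\kappa^2$ holds for every outcome and is at least as strong as both estimates of [8] recalled in the Introduction. The price of (5.2) is five more vectors than in [8]. For nonsingular $H$, Lemma 2.2 also gives $\Lambda\le3+7\ln(1+\kappa(H)^2)$, which does not involve the factorization.

**Observation 5.4.** If strict descent is required, as in [8], normalize $s-\varepsilon g$ for a small $\varepsilon>0$. The curvature changes by an arbitrarily small amount.

## 6 A deterministic alternative

We now keep a vector for every element of a shorter list. Fix an integer $r\ge1$.

If $i$ opens a segment, put $\mathcal M_i=\{i\}$. Otherwise append $i$ to $\mathcal M_{i-1}$. If the list then has $2r+2$ elements $l_0<\dots<l_{2r+1}$, delete an element $l_\nu$, with $1\le\nu\le2r-1$, that minimizes
$$\frac{w[l_{\nu-1},i]}{w[l_{\nu+1},i]}.\tag{6.1}$$
The denominators are positive because $l_{2r}=i-1$. In the first segment put $\Sigma_i=\mathcal M_i$. Afterwards put $\Sigma_i=\mathcal M_j\cup\mathcal M_i$, where $j$ is the last breakpoint before $i$.

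**Proposition 6.1.** *If $\lambda<0$, this rule uses $4r+3$ additional vectors and no additional product with $H$. It returns a unit vector with $s^Tg\le0$ and*
$$s^THs\le\frac{\lambda}{8\,\Gamma^{1/r}}\le\frac{\lambda}{8\,\kappa^{2/r}}.$$

*Proof.* The list $\mathcal M_i$ contains $i$ and the first index of its segment. Thus $\min\Sigma_i$ changes only just after a breakpoint $j$ with $j^->0$. It then becomes $j^-+1$, and $j^-\in\Sigma_j$. The sequence is therefore admissible, and $|\Sigma_i|\le4r+2$.

We claim that consecutive elements $l'<l''$ of $\mathcal M_i$ satisfy
$$w[l'+1,i]\le\Gamma^{1/r}\,w[l'',i].\tag{6.2}$$
This is trivial for adjacent integers, and it persists as $i$ grows. When a deletion occurs, the $r$ ratios (6.1) with odd $\nu$ have product $w[l_0,i]/(w_{i-1}+w_i)\le\Gamma$. The smallest ratio is then at most $\Gamma^{1/r}$, which gives (6.2) for the new pair.

Take $j,a,b$ from Lemma 3.2, and let $t$ be the smallest element of $\mathcal M_j$ with $t\ge a$. If $t=j^-+1$, put $h=t$. Otherwise let $h-1$ be the predecessor of $t$ in $\mathcal M_j$. Then $h\le a$, and $w[h,j]\le\Gamma^{1/r}w[t,j]$ by (6.2).

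The vector $y$ of Lemma 3.2 thus satisfies $y^TTy\le\lambda/(8\Gamma^{1/r})$. Its exceptional indices in $[h,b]$ belong to $\Sigma_b$. Also $(Ty)_l=0$ for $l\le h-2$, and either $h=\min\Sigma_b$ or $h-1\in\Sigma_b$. Hence $y\in U(\Sigma_b)$, and Lemma 2.2 completes the proof. □

**Observation 6.2.** For any $\varepsilon\in(0,1)$, the factor $m\kappa^2$ in (1.3) can thus be replaced by $8\kappa^\varepsilon$ using $O(1/\varepsilon)$ vectors. If $r\ge2\log_2\kappa$, it can be replaced by $16$.

## 7 Limits of one-pass computation

**Definition 7.1.** A *one-pass rule with storage $p\ge1$* chooses subspaces
$$\mathcal V_0=\{0\},\qquad\mathcal V_i\subseteq\mathcal V_{i-1}+\operatorname{span}\{q_i\},\qquad\dim\mathcal V_i\le p.$$
The choice of $\mathcal V_i$ may depend on everything computed in the first $i$ Lanczos iterations and, for a randomized rule, on random choices. After seeing $T$, the rule returns a unit or zero vector $s\in\mathcal V_{m-1}+\operatorname{span}\{q_m\}$.

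Scalar storage and scalar work are unrestricted. The procedure of [8] and both of our rules are of this type, once the fixed number of vectors held by SYMMBK is included in $p$.

**Proposition 7.2.** *Consider a one-pass rule with storage $p$, and any choice of $1\times1$ and $2\times2$ pivots.*

*(a) For every $m\ge2$, there is an instance with $n=m$, $\lambda<0$ and $\kappa\le2^{m+3}$ on which*
$$\mathbb E[(\rho(s))_+]\le\frac{4(p+1)}m.$$

*(b) If the rule is deterministic, there are instances with $n=m=p+2$, $\lambda<0$ and arbitrarily large $\kappa$ on which*
$$\rho(s)\le14\,\kappa^{-2/(p+3)}.$$

*Proof.* *The instances.* Let $\eta\ge4$, $\varepsilon=1/100$ and $M=(m/\varepsilon)^2$. For $a\in[1,m]$ put
$$\psi_i=\eta^{(1-i)/2},\qquad c_i=M^{2i}\quad(1\le i<m),\qquad c_m=-M^{2a-1}.$$
Define $T^{(a)}$ by $\beta_i=c_i/(\psi_i\psi_{i+1})$ and $\alpha_i=(c_{i-1}+c_i)/\psi_i^2$, so that (2.1) and (3.3) hold. Take $H=T^{(a)}$ and $q_1=e_1$, which gives $q_i=e_i$.

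These $m$ matrices differ only in $\alpha_m$. Hence, for fixed random choices, the space $\mathcal W=\mathcal V_{m-1}+\operatorname{span}\{e_m\}$ does not depend on $a$. Its dimension is at most $p+1$.

*The condition number.* By (2.2), the Frobenius norm of $S^{-T}$ is at most $\frac43\eta^{(m-1)/2}$. Also by (2.2), $e_i$ is a combination of columns $i$, $i-1$ and $i-2$ of $S^{-T}$, with coefficients of modulus at most $1$, $\sqrt\eta$ and $\eta$. Thus $\|S\|\le1+\sqrt\eta+\eta\le2\eta$. Together with Lemma 2.2, this gives
$$\tfrac12\eta^{m-2}\le\Gamma\le\kappa^2,\qquad\kappa\le3\eta^{(m+1)/2}.\tag{7.1}$$

*Directions of negative curvature.* Taking for $u$ the indicator of $[a,m]$ in (3.3) shows that $\lambda\le-(1-\varepsilon)|c_m|/w[a,m]$.

Now let $y=(\psi_iu_i)_i$ be any vector with $y^TT^{(a)}y<0$. Then $u_m\ne0$, and we scale $y$ so that $u_m=1$. By (3.3), $|u_i-u_{i+1}|\le M^{-1/2}$ for $a\le i<m$. Therefore
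$$\sum_{i=a}^{m-1}|u_i-u_{i+1}|\le\varepsilon,\qquad u_i\ge1-\varepsilon\quad(a\le i\le m).\tag{7.2}$$
Since $y^TT^{(a)}y\ge-|c_m|$, we also have
$$\rho(y/\|y\|)\le\frac{w[a,m]}{(1-\varepsilon)\|y\|^2}.\tag{7.3}$$

*Part (a).* Take $\eta=4$, so that $\kappa\le2^{m+3}$. Let $z_a$ be the unit vector along $(0,\dots,0,\psi_a,\dots,\psi_m)^T$, and let $P$ be the orthogonal projector onto $\mathcal W$. By (7.2), $z_a^Ty\ge(1-\varepsilon)\sqrt{w[a,m]}$. Hence (7.3) shows that the output $s^{(a)}$ on instance $a$ satisfies
$$(\rho(s^{(a)}))_+\le(1-\varepsilon)^{-3}\|Pz_a\|^2\le\tfrac43\|Pz_a\|^2.$$
For $a\le a'$ we have $z_a^Tz_{a'}=(w[a',m]/w[a,m])^{1/2}\le2^{a-a'}$. The Gram matrix of $Z=(z_1\cdots z_m)$ therefore has norm at most $3$, and
$$\sum_a\|Pz_a\|^2=\operatorname{tr}(PZZ^T)\le3(p+1).$$
Taking expectations and averaging over $a$ proves (a).

*Part (b).* Now $\dim\mathcal W<m$. So there is $\zeta\ne0$ such that $\sum_{l=1}^m\zeta_l(u_l-u_{l-1})=0$ for all $y\in\mathcal W$, where $u_0=0$. Choose $a$ to maximize $|\zeta_a|$. If $y\in\mathcal W$ has negative curvature for $T^{(a)}$ and is scaled as above, then (7.2) gives
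$$1-\varepsilon-|u_{a-1}|\le|u_a-u_{a-1}|\le\sum_{l\ne a}|u_l-u_{l-1}|\le\varepsilon+2\sum_{l<a}|u_l|-|u_{a-1}|.$$
By the Cauchy–Schwarz inequality,
$$\left(\tfrac12-\varepsilon\right)^2\le\Big(\sum_{l<a}|u_l|\Big)^2\le\|y\|^2\sum_{1\le l<a}\frac1{w_l}\le\tfrac43\eta^{a-2}\|y\|^2.$$
Since $w[a,m]\le\frac43\eta^{1-a}$, inequality (7.3) yields $\rho(s)\le8/\eta$. The same bound is trivial if the output does not have negative curvature.

By (7.1), $8/\eta\le8(3/\kappa)^{2/(p+3)}\le14\kappa^{-2/(p+3)}$, and $\kappa\to\infty$ as $\eta\to\infty$. □

**Observation 7.3.** Consider the instances with $\lambda<0$, $m\le\bar m$ and $\kappa\le K$, where $\bar m\ge2$ and $K\ge32$. Apply Proposition 7.2(a) with $m=\min\{\bar m,\lfloor\log_2K\rfloor-3\}$ and compare it with (5.1). Provided that $p$ leaves room for six vectors beyond those of SYMMBK, the best value of $\mathbb E[\rho(s)]$ that a one-pass rule with storage $p$ can guarantee is
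$$\Theta\left(\min\left\{1,\ \frac p{\min\{\bar m,\log K\}}\right\}\right),$$
with absolute constants.

**Observation 7.4.** By (7.1), no choice of $1\times1$ and $2\times2$ pivots bounds $\kappa$ over all matrices, even for $n=3$. By Proposition 7.2(b), no deterministic rule with fixed storage guarantees a positive fraction of $\lambda$ that depends on $m$ alone. For large $p$, the optimal deterministic exponent of $1/\kappa$ lies between $(2+o(1))/p$ and $(8+o(1))/p$. We have not determined its exact value.
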